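# TightTrack: Constant-Factor Stall Bounds for CDN-based Video Streaming with Poisson Requests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A viewer served by a content distribution network (CDN) receives the start of a video from a cache, and the rest from an origin server over two links in series. The FastTrack framework of Alabbasi et al. bounds the stall duration tail probability (SDTP) of this system from above. Its derivation treats the input of the second link as Poisson, and its bound can exceed the SDTP by an arbitrarily large factor. We study the same model, with Poisson requests, probabilistic scheduling, stable first-come-first-served links and shifted-exponential service times, and make no assumption about the input of the second link. We prove upper and lower bounds on the SDTP whose ratio is below 4.17 for every threshold, load, video length and cache placement. When the two links in series have the same shift, we obtain ratio at most 3, with bounds that are single integrals of Pollaczek–Khinchine distributions. The same factors apply to the mean stall duration and to designs that minimize the upper bounds.

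## I. Introduction

Streaming providers keep the opening segments of videos in caches near their customers and fetch the other segments from a distant origin server. Playback freezes whenever a segment is late. A provider who promises that long freezes are rare needs the SDTP, $\Pr(\Gamma^{(i)}>\sigma)$, where $\Gamma^{(i)}$ is the total stall time of a request for video $i$. Overestimating it wastes bandwidth and storage.

Alabbasi et al. [1] introduced a queuing model of this system. Their main theorem bounds the SDTP through union and Chernoff bounds, and it leaves two difficulties. First, it has no accuracy guarantee: its ratio to the SDTP can grow linearly in $\sigma$ (Proposition 1). Second, it relies on [1, Lemma 1], which asserts that the output of the origin link is Poisson. This fails when the service time has a shift $\eta>0$, since departures are then at least $\eta$ apart. The actual system is a tandem queue with batch arrivals, in which every segment has its own deadline.

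We analyze this tandem directly, in steady state and under the remaining assumptions of [1]. Our contributions are the following.

- For arbitrary rates and shifts, we determine the SDTP within a factor $1+2e/(e-1)<4.17$ (Theorem 1). The bounds use single-queue distributions and one series of finite-horizon expectations.
- The proof rests on a comparison result: while the origin link is idle, the downstream workload is stochastically smaller than an M/G/1 workload (Lemma 2). This takes the place of the Poisson assumption.
- When the two links in series have equal shifts, as in the evaluation of [1], we obtain factor 3 with single integrals (Theorem 2).
- A design that minimizes either upper bound is within the same factor of the best design in the model (Corollary 1).

Section II reviews earlier work and Section III gives the model. Section IV expresses the stall duration through download times. Section V proves the bounds, Section VI treats optimization and compares with [1], and Section VII concludes. Three lemmas are proved in the appendices.

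## II. Related Work

*Stall analysis.* Chernoff bounds on the SDTP were developed for erasure-coded storage in [2], for CDNs in [1], and with edge caches in [3]; see also the monograph [4]. These are upper bounds without a ratio guarantee, and [3] repeats the Poisson lemma of [1].

*Tandem queues.* Ganesh [5] found the decay rate of the sojourn time, and Foss [6] found exact asymptotics for a class of light tails. Bouillard [7] obtained non-asymptotic martingale bounds. The closest work is that of Ciucu and Mehri [8], [9], whose polynomial-exponential upper bounds are numerically sharp. Matching lower bounds are left open in [8]. Those papers allow more general arrivals and more stations than we do. To our knowledge, none of them bounds the ratio to the true tail by a constant independent of the parameters, and none treats playback deadlines.

*Tools.* Decomposing at the last passage through a level goes back to Beneš [10] and Takács [11]. A two-dimensional recursion like (6) underlies [8]. The busy-period kernel of Appendix A follows Neuts [12]. Niu [13] bounded the mean delay behind a deterministic station, and Cao, Hu and Wang [14] proved his monotonicity conjecture. The interchange of a short and a long gap (Appendix A) and the grouping by busy periods (Appendix C) have counterparts in [14]. Lemma 3 is a two-link instance of the known determinantal structure of exponential tandems [15], [16]. We prove the form we need and do not claim it as new.

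## III. System Model

### A. System Description

We use the model of [1]. There are finitely many videos, and video $i$ has $L_i$ segments of $\tau$ seconds each. Cache server $j$ stores the first $L_{j,i}$ of them. A *route* $(j,\nu,\beta)$ consists of three first-come-first-served links with unlimited buffers.

- Link 0 is stream $\nu$ from cache $j$ to the edge router. It carries the cached segments.
- Link 1 is stream $\beta$ from the origin to cache $j$. It carries the other $m=L_i-L_{j,i}$ segments.
- Link 2 is the stream from cache $j$ to the edge router that is paired with $\beta$. A segment joins it on leaving link 1.

All service times are independent. On link $k$, a segment takes a shift $\eta_k\ge0$ plus an exponential time of rate $\alpha_k$. We write $Z$, $Y$ and $X$ for service times on links 0, 1 and 2, and abbreviate $X_{[l,g]}=X_l+\dots+X_g$. The start-up delay is $d_s$.

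### B. Queuing Model and Two-stage Probabilistic Scheduling

Requests for the videos form independent Poisson processes of rates $\lambda_i$. Each request for video $i$ independently takes route $(j,\nu,\beta)$ with probability $\pi_{i,j}p_{i,j,\nu}q_{i,j,\beta}$. Fix a video and a route of positive probability.

The requests that bring at least one segment to link 1 form a Poisson process of rate
$$\Lambda=\sum_{f:\,L_f>L_{j,f}}\lambda_f\pi_{f,j}q_{f,j,\beta}.$$
Let $N$ be the number of segments that such a request brings, and let $P(z)=\mathbb E z^N$. The loads are $\rho_1=\Lambda\,\mathbb EN\,\mathbb EY$ and $\rho_2=\Lambda\,\mathbb EN\,\mathbb EX$. The rate $\Lambda_0$ and load $\rho_0$ of link 0 are defined in the same way. Throughout, all loads are below one and the system is in steady state.

Let $W_k$ be the M/G/1 workload that link $k$ would have if its requests arrived at it directly. For $k=0,1$ this is the actual workload, while $W_2$ is only an auxiliary variable. Write $F_k$ for its distribution function, $\bar F_k=1-F_k$, and $f_k$ for its density on $(0,\infty)$. The Pollaczek–Khinchine formula and its level-crossing form [17] give
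$$\mathbb Ee^{-sW_2}=\frac{(1-\rho_2)s}{s-\Lambda+\Lambda P(\mathbb Ee^{-sX})},\qquad f_2(y)=\Lambda\Pr\big(W_2\le y<W_2+X_{[1,N]}\big),\tag{1}$$
where $X_{[1,N]}$ is independent of $W_2$. The other two links are analogous.

## IV. Download and Play Times of the Segments

Tag a request arriving at time 0. Because arrivals are Poisson, it sees the stationary state. Its own service times are independent of that state and carry a prime. Let $D^{(g)}$ be the download time of its segment $g$.

### A. Download Times

For a cached segment, $D^{(g)}=W_0+Z'_{[1,g]}$.

Let $V_k$ be the time until all earlier segments have left link $k$, for $k=1,2$. Unrolling the two queues gives, for $1\le g\le m$,
$$D^{(L_{j,i}+g)}=\max\Big\{V_2+X'_{[1,g]},\ V_1+\max_{l\le g}\big(Y'_{[1,l]}+X'_{[l,g]}\big)\Big\}.$$
Number the earlier segments $n=1,2,\dots$ backwards in service order. Segment $n$ arrived at time $-t_n$ and has service times $Y_n,X_n$. With $t_0=0$, Loynes' construction [18] gives
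$$\begin{aligned}V_1=W_1&=\sup_{n\ge0}(Y_{[1,n]}-t_n),\qquad W_2=\sup_{n\ge0}(X_{[1,n]}-t_n),\\ V_2&=\Big(\sup_{1\le l\le n}(X_{[1,l]}+Y_{[l,n]}-t_n)\Big)^+.\end{aligned}\tag{2}$$

### B. Play Times

Playback starts no earlier than $d_s$, and a segment plays once it has arrived and its predecessor has finished. Hence the stall duration is
$$\Gamma=\Big(\max_g\big[D^{(g)}-(g-1)\tau\big]-d_s\Big)^+.$$
It has no atom in $(0,\infty)$, so the event $\Gamma\ge\sigma$ used in [1] has the same probability as $\Gamma>\sigma$ when $\sigma>0$. Define
$$\begin{aligned}S^c&=\max_{g\le L_{j,i}}\big[Z'_{[1,g]}-(g-1)\tau\big],\qquad S=\max_{g\le m}\big[X'_{[1,g]}-(g-1)\tau\big],\\ G&=\max_{l\le g\le m}\big[Y'_{[1,l]}+X'_{[l,g]}-(g-1)\tau\big].\end{aligned}\tag{3}$$
Note that $G\ge S+\eta_1$. Put $x=\sigma+d_s+L_{j,i}\tau$ and
$$c=\Pr(W_0+S^c>\sigma+d_s),\qquad \omega=\Pr\big(\max(V_1+G,V_2+S)>x\big).\tag{4}$$
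We set $c=0$ if $L_{j,i}=0$. If $m=0$, we set $\omega$ and the terms $a,b,\hat a,\hat b$ below to zero. The event $\Gamma>\sigma$ is the union of the two events in (4), so
$$\max(c,\omega)\le\Pr(\Gamma>\sigma)\le c+\omega.\tag{5}$$

It remains to estimate $\omega$. Starting from $(G_0,S_0)=(G,S)$, let
$$S_n=S_{n-1}+X_n,\qquad G_n=\max(G_{n-1},S_n)+Y_n.\tag{6}$$
By induction,
$$G_n=\max\Big\{G_0+Y_{[1,n]},\ S_0+\max_{1\le l\le n}(X_{[1,l]}+Y_{[l,n]})\Big\}.$$
Together with (2), this shows that for any initial values $G_0\ge S_0$,
$$\max(V_1+G_0,V_2+S_0)=\sup_{n\ge0}(G_n-t_n),\qquad W_2+S_0=\sup_{n\ge0}(S_n-t_n).\tag{7}$$

## V. Stall Duration Tail Probability

Let $\psi_r(u)=e^{-u}u^r/r!$ for $u>0$, and $\psi_r(u)=0$ otherwise.

### A. Arbitrary Shifts

Let $A(s)$ count the segments with $t_n\le s$, $n\ge1$. Let $n_r$ be the number of segments in the $r$ most recent requests, which is a sum of $r$ independent copies of $N$. The pair
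$$\xi(s)=G_{A(s)}-s,\qquad\zeta(s)=S_{A(s)}-s$$
is a Markov process with $\xi\ge\zeta$. Let $\mathcal N$ be the number of visits of $\xi$ to the level $x$, and let $C_l$ be the value of $\xi-\zeta$ at the $l$-th visit. Define
$$h(u)=\Pr(V_1=0,\ V_2\le u).$$

**Lemma 1.** *Almost surely $\mathcal N<\infty$, and $\Pr(\mathcal N\ge1)=\omega$. Given the history up to the $l$-th visit, that visit is the last with probability $h(C_l)$, and $\zeta$ never exceeds $x$ afterwards with probability $F_2(C_l)$. For every measurable $\varphi\ge0$,*
$$\mathbb E\sum_{l=1}^{\mathcal N}\varphi(C_l)=\sum_{r\ge0}\mathbb E\big[\psi_r(\Lambda(G_{n_r}-x))\,\varphi(G_{n_r}-S_{n_r})\big].\tag{8}$$

*Proof.* The strong law gives $G_n\le n\max(\mathbb EX,\mathbb EY)+o(n)$ and $A(s)/s\to\Lambda\,\mathbb EN$. Hence $\xi(s)\to-\infty$. The process $\xi$ has slope $-1$ between its upward jumps, which are locally finite. Each $G_n$ has a density, so almost surely $\xi(0)\ne x$ and no jump starts or ends at $x$. Thus $\mathcal N$ is finite, and it is positive exactly when $\sup\xi>x$. By (7), this has probability $\omega$.

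At the $l$-th visit the process restarts from $(x,x-C_l)$. The strong Markov property and (7), with these initial values, give the two conditional probabilities.

Between jumps $r$ and $r+1$ we have $\xi(s)=G_{n_r}-s$. A visit occurs there if and only if $G_{n_r}>x$ and exactly $r$ requests have age at most $G_{n_r}-x$. The request times are independent of the sizes and service times, which gives (8). ∎

The function $h$ is unknown, but it has a product lower bound.

**Lemma 2.** *For every $u\ge0$, we have $h(u)\ge(1-\rho_1)F_2(u)$.*

*Proof.* See Appendix A. ∎

For each route, define
$$a=\Pr(W_2+S>x),\qquad b=(1-\rho_1)\sum_{r\ge0}\mathbb E\big[\psi_r(\Lambda(G_{n_r}-x))\,F_2(G_{n_r}-S_{n_r})\big].\tag{9}$$
We write $\operatorname{Av}_i[\,\cdot\,]=\sum_{j,\nu,\beta}\pi_{i,j}p_{i,j,\nu}q_{i,j,\beta}[\,\cdot\,]$ for the average over routes.

**Theorem 1.** *In the model of Section III, with all loads below one, every video $i$ and every $\sigma\ge0$ satisfy*
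$$\operatorname{Av}_i\big[\max(a,b,c)\big]\le\Pr(\Gamma^{(i)}>\sigma)\le\operatorname{Av}_i\Big[c+\min\Big\{(\sqrt a+\sqrt b)^2,\ \frac{e}{e-1}(a+b)\Big\}\Big].$$
*The right side is at most $1+2e/(e-1)<4.17$ times the left side.*

*Proof.* Fix a route with $m\ge1$. By (7), $a=\Pr(\sup\zeta>x)\le\omega$. By Lemmas 1 and 2,
$$b=\mathbb E\sum_{l\le\mathcal N}(1-\rho_1)F_2(C_l)\le\mathbb E\sum_{l\le\mathcal N}h(C_l)=\sum_{l\ge1}\Pr(\mathcal N=l)=\omega.$$

For the other direction, $h\le\Pr(V_1=0)=1-\rho_1$, so Lemma 1 gives $\Pr(\mathcal N\ge l)\ge\omega\rho_1^{l-1}$. Using Lemma 1 again,
$$\begin{aligned}b&=(1-\rho_1)\sum_{l\ge1}\Pr(\mathcal N\ge l,\ \zeta\le x\text{ after the }l\text{-th visit})\\&\ge(1-\rho_1)\sum_{l\ge1}\big(\omega\rho_1^{l-1}-a\big)^+\\&\ge\sum_{l\ge1}\int_{\omega\rho_1^{l}}^{\omega\rho_1^{l-1}}\Big(1-\frac au\Big)^+du=\int_a^\omega\Big(1-\frac au\Big)du.\end{aligned}$$
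The second inequality holds because the integrand is nondecreasing.

Since $a/u\le\sqrt{a/u}$ for $u\ge a$, the last integral is at least $(\sqrt\omega-\sqrt a)^2$. It also equals $\omega-a-a\ln(\omega/a)$, with the last term read as zero if $a=0$. This is at least $(1-1/e)\omega-a$, because $\ln v\le v/e$. Therefore
$$\max(a,b)\le\omega\le\min\Big\{(\sqrt a+\sqrt b)^2,\ \frac e{e-1}(a+b)\Big\}.$$
Insert this in (5) and average over routes. ∎

On a route where one of $a,b,c$ is much larger than the other two, the ratio of the bounds is close to one.

*Evaluating $b$.* The law of $(G,S)$ results from $m$ rounds of $S\leftarrow(S-\tau)^++X$ followed by $G\leftarrow\max(G-\tau,S)+Y$, started at zero. The law of $(G_n,S_n)$ then follows from (6). These laws involve neither arrival rates nor scheduling probabilities.

The series converges geometrically. For small $t>0$, let $M=\max(\mathbb Ee^{tX},\mathbb Ee^{tY})$. Then $\psi_r(\Lambda u)\le e^{tu}(\Lambda/(\Lambda+t))^r$ and $\mathbb Ee^{tG_n}\le(n+1)M^{n+1}\mathbb Ee^{tG}$. So term $r$ is at most
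$$\big(1+r\max_fL_f\big)\,M\,\mathbb Ee^{t(G-x)}\Big(\frac{\Lambda P(M)}{\Lambda+t}\Big)^r.$$
The base is below one for small $t$, since $\rho_1,\rho_2<1$.

*Other service laws.* The proofs of Lemmas 1 and 2 and of Theorem 1 use only that $Y$ has a density with nondecreasing hazard rate and that $X,Z$ have finite means. Take uncached one-segment videos and $d_s=0$. The theorem then gives the sojourn-time tail of any stable two-station tandem of this kind, with Poisson arrivals, within a factor $2e/(e-1)<3.17$.

### B. Equal Shifts

Now let $\eta_1=\eta_2=\eta$, with $\eta_0$ arbitrary. Put $\delta=\alpha_2-\alpha_1$ and assume for the moment that $\delta\ne0$. Let $\tilde Y_g$ and $\tilde X_g$ be independent exponential variables of rates $\alpha_1$ and $\alpha_2$.

**Lemma 3.** *For real numbers $s_1,\dots,s_n$, let $H_1$, $H_2$ and $H$ be the distribution functions of*
$$\max_{g\le n}(\tilde Y_{[1,g]}-s_g),\qquad\max_{g\le n}(\tilde X_{[1,g]}-s_g),\qquad\max_{l\le g\le n}(\tilde X_{[1,l]}+\tilde Y_{[l,g]}-s_g).$$
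*Except at the point $-\min_gs_g$,*
$$H=H_1H_2+(H_1H_2'-H_2H_1')/\delta.\tag{10}$$

*Proof.* See Appendix B. ∎

This makes the laws in (3) elementary. Let $\Theta_1,\Theta_2$ be the functions $H_1,H_2$ for $n=m$ and $s_g=(g-1)\kappa$, where $\kappa=\tau-\eta$. If $\kappa\ge0$, they vanish for $y\le0$, and
$$\Theta_k(y)=1-\sum_{r=0}^{m-1}\frac{y}{y+r\kappa}\,\psi_r\big(\alpha_k(y+r\kappa)\big),\qquad y>0.\tag{11}$$
Indeed, by the ballot theorem [11], summand $r$ is the probability that $g=r+1$ is the first index whose partial sum exceeds $y+(g-1)\kappa$. If $\kappa<0$, the maximum is attained at $g=m$, so $\Theta_k$ is an Erlang law translated by $(m-1)|\kappa|$.

Define $\Theta_0$ in the same way from $\alpha_0$, $\tau-\eta_0$ and $L_{j,i}$. Then $S^c-\eta_0$ has law $\Theta_0$ and $S-\eta$ has law $\Theta_2$. Since (10) is symmetric in the two links, $G-2\eta$ has law
$$\Theta_{12}=\Theta_1\Theta_2+(\Theta_1\Theta_2'-\Theta_2\Theta_1')/\delta.$$

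Next, define $I(y)=(f_1(y)-f_2(y))/\delta$ for $y>0$, and $I(y)=0$ otherwise.

**Lemma 4.** *If $\eta_1=\eta_2=\eta$ and $\delta\ne0$, then for almost every $y>0$,*
$$\max\big(\bar F_1(y),\bar F_2(y)\big)+I(y)\le\Pr(V_2>y+\eta)\le\bar F_1(y)+\bar F_2(y)+I(y).$$

*Proof.* See Appendix C. ∎

**Theorem 2.** *In the setting of Theorem 1, suppose that $\eta_1=\eta_2=\eta$ on each route. Let*
$$\hat a=\int\bar F_1(x-2\eta-y)\,d\Theta_{12}(y),\qquad\hat b=\int(\bar F_2+I)(x-\eta-y)\,d\Theta_2(y),$$
*where limits as $\alpha_1\to\alpha_2$ are taken if the two rates coincide. With $c=\int\bar F_0(\sigma+d_s-\eta_0-y)\,d\Theta_0(y)$ as in (4),*
$$\operatorname{Av}_i\big[\max(\hat a,\hat b,c)\big]\le\Pr(\Gamma^{(i)}>\sigma)\le\operatorname{Av}_i\big[\hat a+\hat b+c\big].$$
*The right side is at most 3 times the left side.*

*Proof.* Fix a route with $m\ge1$, and first let $\delta\ne0$. Put $\tilde V=(V_2-\eta)^+$. If $V_1>0$ then $V_2\ge V_1+\eta$, so $\tilde V\ge V_1=W_1$ always. Because $G\ge S+\eta$, we have $\omega=\Pr(\mathcal E_1\cup\mathcal E_2)$, where
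$$\mathcal E_1=\{W_1+G>x\},\qquad\mathcal E_2=\{\tilde V+\eta+S>x\}.$$
Both events contain $\mathcal E_0=\{W_1+\eta+S>x\}$, and $\Pr(\mathcal E_1)=\hat a$.

The bounds of Lemma 4 hold for $\Pr(\tilde V>y)$ at almost every real $y$, the case $y<0$ being trivial. The variable $S$ has a density and is independent of the workloads, so
$$\hat b\le\Pr(\mathcal E_2)\le\hat b+\Pr(\mathcal E_0).$$
Consequently,
$$\max(\hat a,\hat b)\le\omega\le\Pr(\mathcal E_1)+\Pr(\mathcal E_2)-\Pr(\mathcal E_0)\le\hat a+\hat b.$$

For equal rates, let $\alpha_1\to\alpha_2$, coupling the systems by scaling the exponential variables. Locally uniformly in $\alpha_1$, the suprema in (2) are almost surely maxima over a finite set, and the variables compared with $x$ have no atoms. Hence $\omega$ and $\hat a$ converge to their values at $\alpha_1=\alpha_2$.

By (1), the law of $W_1$ is $(1-\rho_1)\sum_{n\ge0}(\Lambda\Pr(Y_{[1,N]}>u)\,du)^{*n}$, which is differentiable in $\alpha_1$ in total variation. Since $S$ has a bounded density, $\hat b$ converges too, and the inequalities pass to the limit. Finally, apply (5) and average over routes. ∎

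## VI. Optimization Problem and Comparison

### A. Problem Formulation

A *design* is a choice of scheduling probabilities, bandwidth weights and cache placement that meets the capacity constraints of [1] and keeps all loads below one. Fix nonnegative weights for the videos. Let $\mathcal O$ be the weighted SDTP of a design, and $\mathcal U$ the weighted sum of the upper bounds in Theorem 1. No auxiliary Chernoff variables appear in $\mathcal U$.

**Corollary 1.** *A design that minimizes $\mathcal U$ within a factor $\chi\ge1$ minimizes $\mathcal O$ within a factor $4.17\chi$. If $\eta_1=\eta_2$ on every route of every design, then using Theorem 2 gives the factor $3\chi$. Integrating the bounds over $\sigma\ge0$ gives the same guarantees for the mean stall duration.*

*Proof.* For every design, $\mathcal O\le\mathcal U\le4.17\,\mathcal O$. The chosen design therefore has $\mathcal O\le\chi\inf\mathcal U\le4.17\chi\inf\mathcal O$. The same argument applies to Theorem 2 and to $\mathbb E\Gamma=\int_0^\infty\Pr(\Gamma>\sigma)\,d\sigma$. ∎

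We do not claim an efficient algorithm for the global minimization of $\mathcal U$.

### B. Comparison with FastTrack

We do not claim that our upper bounds lie below the expression of [1] at every parameter value. They are within a constant factor of the SDTP, and that expression is not.

**Proposition 1.** *Suppose that video $i$ always takes one route and is fully cached there. Then Theorem 1 is exact. The bound of [1, Theorem 1], for every admissible $t_i$, is at least $\varepsilon\sigma\Pr(\Gamma^{(i)}>\sigma)$, where $\varepsilon>0$ depends on neither $\sigma$ nor $t_i$.*

*Proof.* Here $a=b=0$, so both sides of Theorem 1 equal $c$.

Let $B_0(t)$ be the moment generating function of the service time of a request on link 0. Let $\theta\in(0,\alpha_0)$ solve $\Lambda_0(B_0(\theta)-1)=\theta$. The constraints of [1] force $t=t_i\in(0,\theta)$. The term $\delta_1^{(e)}$ of [1] equals
$$\mathbb Ee^{tW_0}=\frac{(1-\rho_0)t}{t-\Lambda_0(B_0(t)-1)}$$
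times factors that are at least one. Its coefficient is at least $e^{-t\bar\sigma}$, where $\bar\sigma=\sigma+d_s+(L_i-1)\tau$.

The denominator is strictly concave with simple zeros at $0$ and $\theta$. Hence $\mathbb Ee^{tW_0}\ge\varepsilon_0/(\theta-t)$ for some $\varepsilon_0>0$. The bound of [1] is thus at least
$$\varepsilon_0e^{-\theta\bar\sigma}\,\frac{e^{(\theta-t)\bar\sigma}}{\theta-t}\ge\varepsilon_0\bar\sigma e^{-\theta\bar\sigma}.$$
Kingman's inequality $\bar F_0(y)\le e^{-\theta y}$ [17] gives $c\le e^{-\theta\sigma}\mathbb Ee^{\theta S^c}$. This expectation is finite because $\theta<\alpha_0$. ∎

## VII. Conclusion

In the FastTrack model, the SDTP is determined within a factor 4.17 at all stable parameter values, and within a factor 3 by single integrals when the links in series have equal shifts. Neither result treats the second link as Poisson-fed. Our arguments use Poisson requests and two links in series. Whether similar guarantees hold for deeper cache hierarchies or other request processes is left open.

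## Appendix A: Proof of Lemma 2

We follow the workload of link 2 with Markov kernels on $[0,\infty)$, multiplied in chronological order.

- $D_u$ maps $v$ to $(v-u)^+$.
- $J$ maps $v$ to $v+X$.
- $K$ maps the workload at the start of a service on link 1 to the workload just after link 1 first holds one segment fewer than at that start. This time is finite since $\rho_1<1$.

The kernel $K$ applies a random composition of maps of the first two types, chosen independently of $v$. Such a composition is nondecreasing and 1-Lipschitz. Hence all these kernels preserve nondecreasing functions.

For a difference $\Delta$ of two kernels, or of two laws, let $\langle\Delta\rangle\in[0,1]$ be the supremum of $\Delta\varphi$ over all starting points and all nondecreasing $\varphi$ with values in $[0,1]$. This functional is sublinear. It does not increase when $\Delta$ is multiplied on either side by one of our kernels.

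Write $\preceq$ for the stochastic order, so that $K'\preceq K''$ means $\langle K'-K''\rangle=0$. The Lipschitz property gives
$$JK\preceq KJ.\tag{12}$$

During a service of length $u$, a number of segments distributed as $A(u)$ arrives. Each of them requires one further independent passage. Therefore $K=\mathbb E K_Y$, where
$$K_u=D_uJR_u,\qquad R_u=\mathbb EK^{A(u)}=e^{u\Lambda(P(K)-\mathrm{Id})}.$$
The kernels $R_u$ form a semigroup that commutes with $K$. Let $Y_*$ be independent of $Y$ with density $\Pr(Y>u)/\mathbb EY$, and put $K_*=\mathbb EK_{Y_*}$.

**Step 1: $K_*K\preceq KK_*$.** The kernel $D_uJD_y$ maps $v$ to $\max(v+X-u-y,\,X-y,\,0)$. Thus $D_uJD_y\preceq D_yJD_u$ for $u<y$.

The density of $(Y_*,Y)$ is $g(u,y)=\Pr(Y>u)f_Y(y)/\mathbb EY$. The hazard rate of $Y$ is nondecreasing, so $g(u,y)\ge g(y,u)$ for $u<y$. Pairing $(u,y)$ with $(y,u)$ gives
$$K_*K=\mathbb E[D_{Y_*}JD_YJR_{Y+Y_*}]\preceq\mathbb E[D_YJD_{Y_*}JR_{Y+Y_*}]=\mathbb E[D_YJK_*R_Y].$$
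For $\Delta=K_*K-KK_*$, it follows that
$$\Delta\preceq\mathbb E\big[D_YJ\big(K_*K^{A(Y)}-K^{A(Y)}K_*\big)\big].$$
Since $K_*K^n-K^nK_*=\sum_{l=0}^{n-1}K^l\Delta K^{n-1-l}$, we obtain $\langle\Delta\rangle\le\mathbb E[A(Y)]\langle\Delta\rangle=\rho_1\langle\Delta\rangle$. Hence $\langle\Delta\rangle=0$. The same expansion now gives $K_*P(K)\preceq P(K)K_*$.

**Step 2: $\mu P(K)\preceq\mu P(J)$, where $\mu$ is the law of $W_2$.** The level-crossing identity in (1), tested on the sets $(y,\infty)$, gives
$$\mu D_u-\mu=-\Lambda\int_0^u\mu\,(P(J)-\mathrm{Id})\,D_s\,ds.$$
Also, $R_u$ is differentiable in operator norm. So for bounded $\varphi$ the function $u\mapsto\mu K_u\varphi$ is Lipschitz, with derivative $\Lambda\mu[K_uP(K)-P(J)K_u]\varphi$ almost everywhere. Integrate against $\Pr(Y>u)$, and use $K_0=J$ and Step 1:
$$\mu(K-J)=\Lambda\,\mathbb EY\,\mu[K_*P(K)-P(J)K_*]\preceq\Lambda\,\mathbb EY\,\mu[P(K)-P(J)]K_*.\tag{13}$$
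By (12),
$$K^n-J^n=\sum_{l=0}^{n-1}J^l(K-J)K^{n-1-l}\preceq\sum_{l=0}^{n-1}(K-J)J^lK^{n-1-l}.$$
With $\epsilon=\langle\mu(K-J)\rangle$, this gives $\langle\mu(P(K)-P(J))\rangle\le\epsilon\,\mathbb EN$. Then (13) gives $\epsilon\le\rho_1\epsilon$. Hence $\epsilon=0$, which proves the step.

**Step 3: conclusion.** Let $D_*$ be the average of $D_u$ over an exponential time of rate $\Lambda$. Lindley's equation for $W_2$ reads $\mu P(J)D_*=\mu$.

The workloads of link 2 at the starts of successive busy periods of link 1 form a Markov chain with the monotone kernel $P(K)D_*$. By Step 2, $\mu P(K)D_*\preceq\mu$. If the system starts empty, every one of these workloads therefore has law $\preceq\mu$.

Busy periods of link 1 are started by the requests that find $V_1=0$, and for them $V_2$ is the workload of link 2. By ergodicity, and because Poisson arrivals see time averages, the fraction of these workloads that are at most $u$ converges almost surely to $h(u)/(1-\rho_1)$. Bounded convergence gives $h(u)/(1-\rho_1)\ge F_2(u)$. ∎

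## Appendix B: Proof of Lemma 3

Replacing $s_g$ by $\min_{g'\ge g}s_{g'}$ changes none of the three maxima. After a translation we may thus assume $0=s_1\le\dots\le s_n$. All three distribution functions then vanish for $y<0$.

For $0\le u\le v$, let $\Phi(u,v)$ be the probability that the first maximum is at most $u$ and the third is at most $v$. With $\phi_k(y)=e^{\alpha_ky}H_k(y)$, we claim that
$$\Phi(u,v)=\delta^{-1}e^{-\alpha_1u-\alpha_2v}(\partial_v-\alpha_1)\big[\phi_1(u)\phi_2(v)-\phi_2(u)\phi_1(v)\big].\tag{14}$$
Since $H(y)=\Phi(y,y)$, this implies (10).

For the empty list, $\Phi=H_1=H_2=1$ and (14) holds. Every list of the above form is built from the empty one by two operations.

*Adding $d\ge0$ to all entries.* This translates all arguments by $d$, which preserves (14).

*Inserting a zero at the front.* Condition on the new exponential variables. Then $\phi_k$ becomes $\alpha_k\hat\phi_k$, where $\hat\phi_k(y)=\int_0^y\phi_k$, and $\Phi$ becomes
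$$\begin{aligned}&\alpha_1\alpha_2\int_0^v\!\!\int_0^{u\wedge v'}e^{-\alpha_2(v-v')-\alpha_1((u\wedge v')-u')}\,\Phi(u',v')\,du'\,dv'\\&\qquad=\frac{\alpha_1\alpha_2}{\delta}\,e^{-\alpha_2v}\int_0^ve^{-\alpha_1(u\wedge v')}\,\Omega(u\wedge v',v')\,dv',\end{aligned}$$
where
$$\Omega(w,v')=\hat\phi_1(w)(\phi_2'-\alpha_1\phi_2)(v')-\hat\phi_2(w)(\phi_1'-\alpha_1\phi_1)(v').$$

Put $\Upsilon=\hat\phi_1\phi_2-\hat\phi_2\phi_1$. On $[0,u]$ the last integrand is the derivative of $e^{-\alpha_1v'}\Upsilon(v')$, so it contributes $e^{-\alpha_1u}\Upsilon(u)$. On $[u,v]$ it contributes
$$e^{-\alpha_1u}\Big\{(\partial_v-\alpha_1)\big[\hat\phi_1(u)\hat\phi_2(v)-\hat\phi_2(u)\hat\phi_1(v)\big]-\Upsilon(u)\Big\}.$$
Adding the two parts gives (14) for the new list. ∎

## Appendix C: Proof of Lemma 4

Condition on the arrivals $\mathcal A=(t_n)_{n\ge1}$. Let $H_1,H_2,H$ be as in Lemma 3 for the infinite list $s_n=t_n-n\eta$. By (2), for $y>0$ these are the conditional probabilities of $W_1\le y$, $W_2\le y$ and $V_2\le y+\eta$. Write $\bar H_k=1-H_k$.

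**Step 1: removing the shift.** Feed the same requests to an auxiliary queue that spends exactly $\eta$ on each segment. Let $U$ be its workload at time 0. Let $B$ be the number of segments that have arrived in its current busy period, with $B=0$ if it is idle. Let $\iota_n$ be its idle time during $[-t_n,0]$.

In this queue, segment $n$ starts service at time $-n\eta-\min_{n'\ge n}s_{n'}$. From then until time $U$, the server works for $n\eta$ and idles for $\iota_n$. Hence $\min_{n'\ge n}s_{n'}=\iota_n-U$, and we may replace $s_n$ by $\iota_n-U$.

The idle periods are independent exponentials of rate $\Lambda$, independent of the i.i.d. busy periods. If the queue is idle at time 0, the elapsed idle time has the same exponential law. Thus $\iota_n=0$ for $n\le B$, and the points $(\iota_n)_{n>B}$ form a batch Poisson process of rate $\Lambda$ that is independent of $(U,B)$. Its batch size $N'$ is the number of segments in a busy period, with $N'=N$ if $\eta=0$. Since $\rho_k<1$,
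$$\Lambda\,\mathbb EN'=\frac{\Lambda\,\mathbb EN}{1-\eta\Lambda\,\mathbb EN}<\alpha_k.$$

Feed these batches, at the times $-\iota_n$, to two parallel queues with independent exponential services of rates $\alpha_1$ and $\alpha_2$. Let $Q_1,Q_2$ be their stationary lengths at time 0. By memorylessness,
$$\bar H_k(U+w)=\sum_{n\ge0}\Pr(B+Q_k>n\mid\mathcal A)\,\psi_n(\alpha_kw),\qquad w>0.\tag{15}$$

The same expansion holds for finite initial parts of the list, with coefficients in $[0,1]$ that increase to those in (15). So the derivatives converge, and (10) holds for the infinite list when $y>U$. For $0<y<U$, all of $H_1,H_2,H$ vanish. Since $U>0$ forces $B\ge1$, the function $H_k$ is absolutely continuous on $(0,\infty)$, with $H_k'\le\alpha_k$. Hence $\mathbb EH_k'=f_k$ almost everywhere.

Equation (10) can be rewritten as
$$1-H=\bar H_1+\bar H_2+\frac{H_1'-H_2'}{\delta}-\mathcal R,\qquad\mathcal R=\bar H_1\bar H_2+\frac{\bar H_1\bar H_2'-\bar H_2\bar H_1'}{\delta}.\tag{16}$$
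This is symmetric in the two indices, so we may assume $\alpha_1<\alpha_2$. Then $\delta>0$ and $H_1\le H_2$.

**Step 2: the lower bound.** By (10),
$$0\le H=H_2\Big(H_1-\frac{H_1'-H_2'}{\delta}\Big)-\frac{(H_2-H_1)H_2'}{\delta}\le H_2\Big(H_1-\frac{H_1'-H_2'}{\delta}\Big).$$
For $y>U$ we have $0<H_2\le1$, so $H\le H_1-(H_1'-H_2')/\delta$. This also holds for $0<y<U$. Taking expectations gives $\Pr(V_2>y+\eta)\ge\bar F_1(y)+I(y)$. Since $\bar F_1\ge\bar F_2$, the lower bound follows.

**Step 3: a reflection inequality.** Let $\gamma=\alpha_1/\alpha_2<1$. For integers $n,n'$, put $T(n,n')=\Pr(Q_1\ge n,\,Q_2\ge n')$. We claim that
$$d(n,n'):=T(n,n')-\gamma^{n'-n}\,T(n',n)\ge0\qquad\text{for }n\le n'.\tag{17}$$

The balance equations of a single queue give, for $n\ge1$,
$$\alpha_k\Pr(Q_k\ge n)=\Lambda\sum_{l\ge1}\Pr(N'\ge l)\Pr(Q_k\ge n-l).$$
Since $(n-l)^+\le n-1$, induction on $n$ gives $\Pr(Q_2\ge n)\ge\gamma^{n^+}\Pr(Q_1\ge n)$. This proves (17) when $n\le0$, because then $n'-n\ge(n')^+$. Also $d=0$ on the diagonal, and $d(n,n')\to0$ as $n'\to\infty$, uniformly in $n\le n'$.

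For $n,n'\ge1$, flow balance for the set $\{Q_1\ge n,\,Q_2\ge n'\}$ reads
$$(\Lambda+\alpha_1+\alpha_2)T(n,n')=\alpha_1T(n+1,n')+\alpha_2T(n,n'+1)+\Lambda\,\mathbb ET(n-N',n'-N').$$
The function $\gamma^{n'-n}T(n',n)$ satisfies the same equation, because $\alpha_1/\gamma=\alpha_2$ and $\alpha_2\gamma=\alpha_1$. So $d$ satisfies it too.

Suppose that $d$ had a negative infimum on $\{n\le n'\}$. It would be attained at a point with $1\le n<n'$. There $d$ is a weighted average of values in the same region, so $(n+1,n')$ would also be a minimizer. Repeating this reaches the diagonal, where $d=0$. This contradiction proves (17).

**Step 4: the upper bound.** For $0<y<U$ we have $\mathcal R=1$. For $y=U+w$ with $w>0$, insert (15) into (16). The variables $Q_1,Q_2$ are independent given $\mathcal A$, and the pair is independent of $(U,B)$. Pairing the terms $(n,n')$ and $(n',n)$ gives
$$\mathbb E[\mathcal R\mid U,B]=\frac{e^{-(\alpha_1+\alpha_2)w}}{\delta}\sum_{0\le n<n'}\frac{(n'-n)\,\alpha_1^n\alpha_2^{n'}\,w^{n+n'-1}}{n!\,n'!}\;d(n+1-B,\,n'+1-B).$$
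This is nonnegative by (17). Taking expectations in (16) proves the upper bound. ∎
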